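# C-Systems Can Need Exponentially Many States to Approximate a Convex Envelope

Claude

*Autonomous unpublished manuscript*

***Abstract*— Convex relaxations of an optimal control problem can be evaluated on the undiscretized control space by integrating an auxiliary ODE, which Scott and Barton call a C-system. We ask how closely such a relaxation can approach the convex envelope when the model may be reformulated and any number of states may be added. For one fixed polynomial problem, with two states and three box-constrained controls, it is shown that uniform error ε requires exp(Ω(ε^(−1/2))) states, and that exp(O(ε^(−1/2) ln(1/ε))) states suffice. The lower bound uses only the composition property that defines C-systems, so it also holds for any improvement of McCormick's rules that keeps this property. For the same problem, convex programs with auxiliary decision variables need only Θ(ε^(−1/2)) states. No finite-dimensional Lipschitz ODE with a continuous output gives the envelope exactly.**

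## I. INTRODUCTION

This article concerns convex relaxations of the optimal control problem

$$\inf_{\mathbf u\in\mathcal U}\ \mathcal F(\mathbf u),\qquad \mathcal F(\mathbf u)\equiv -x_1(2,\mathbf u)\,x_2(2,\mathbf u),\tag{1}$$

where

$$\dot x_1=u_1u_2,\qquad \dot x_2=u_3,\qquad \mathbf x(0)=\mathbf 0,\tag{2}$$

and $\mathcal U$ consists of the measurable functions from $I=[0,2]$ into the box $U=[-1,3]\times[-1,1]\times[-1,1]$. The tightest convex underestimator of $\mathcal F$ is its convex envelope,

$$\mathcal G(\mathbf u)\equiv\inf\Big\{\sum_i\theta_i\mathcal F(\mathbf v_i):\ \mathbf u=\sum_i\theta_i\mathbf v_i\Big\},\tag{3}$$

the infimum being over finite convex combinations in $\mathcal U$.

Scott and Barton [1] showed that convex underestimators for a large class of problems, including (1), can be computed without discretizing the control. Their relaxations have the form

$$\dot{\mathbf z}=\mathbf g(t,\mathbf u(t),\mathbf z),\qquad \mathbf z(0)=\mathbf z_0\in\mathbb R^N,\qquad \mathcal R(\mathbf u)=\Phi(\mathbf z(2,\mathbf u)).\tag{4}$$

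The differential equation is required to be a *C-system*, which means that its right-hand side maps relaxations to relaxations. McCormick's rules [2], [3] generate one such system, but the theory allows many others. One may sharpen the rules, change coordinates, or append redundant states to the model before relaxing it. It is natural to ask how small the error

$$E\equiv\sup_{\mathbf u\in\mathcal U}|\mathcal R(\mathbf u)-\mathcal G(\mathbf u)|$$

can be made in this way.

Let $N(\varepsilon)$ be the least dimension of a C-system relaxation (Definition 1) with $E\le\varepsilon$. We prove that, for some constants $c,C>0$ and all $\varepsilon\in(0,1/2]$,

$$c\,\varepsilon^{-1/2}\ \le\ \ln\big(2N(\varepsilon)\big)\ \le\ C\,\varepsilon^{-1/2}\ln(1/\varepsilon).\tag{5}$$

Thus C-systems can approach the envelope of (1), but only at a logarithmic rate in their dimension. The obstruction lies in the method. If the relaxation may instead be the value of a convex program with $N$ states and additional decision variables, then the optimal error is of order $N^{-2}$.

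Several works tighten ODE relaxations for finitely many parameters, by differential inequalities [4] or by optimization-based right-hand sides [5]. Convergence has been analyzed as the parameter domain shrinks [6], and redundant states have been used to tighten state bounds [7]. Branch-and-lift [8] treats the full control space by refining a parametrization. These works give methods and upper bounds on their errors. We know of no earlier lower bound on the dimension of an auxiliary system in terms of its distance to the envelope.

The convex monotone control systems of [9] are closely related to the class considered here. In finite dimensions, McCormick relaxations and auxiliary-variable formulations are compared in [10]. Our question resembles that of extension complexity [11], except that we count states and place no limit on the complexity of the functions in (4).

### A. Basic approach

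The lower bound is obtained by cutting the horizon at $t=1$. At that time a C-system summarizes the past control by $N$ convex functionals, and its output is a convex, nondecreasing function of them (§II). In §III we construct $2^n$ distributions of past control values, indexed by binary strings. For each string, a suitable future control makes the envelope distinguish it from its complement by an amount of order $n^{-2}$.

In §IV it is shown that one bit changes any normalized convex functional of these distributions by only $O(n^{-3})$. Concentration of measure then forces $N$ to be exponential in $n$. The two attainable rates are derived in §V.

This use of concentration follows the classical proof that a polytope close to a ball has exponentially many facets [12]. The construction is also motivated by Johansen's discovery that the cone of convex functions of two variables has a very large set of extreme rays [13].

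Throughout, inequalities and convexity for vector functions are understood componentwise. We write $|\cdot|$ for the Euclidean norm and $\langle\boldsymbol\lambda,\mathbf u\rangle=\int_I\boldsymbol\lambda\cdot\mathbf u\,dt$. The rectangle $[-1,3]\times[-1,1]$ is denoted by $P$.

## II. AUXILIARY SYSTEMS

All systems of the form (4) are subject to the following assumption, which corresponds to Assumption 3 of [1].

*Assumption 1:* The functions $\mathbf g:I\times U\times\mathbb R^N\to\mathbb R^N$ and $\Phi:\mathbb R^N\to\mathbb R$ are continuous, and $\mathbf g$ is globally Lipschitz in its last argument, uniformly on $I\times U$.

None of our bounds depends on the Lipschitz constant. By Gronwall's inequality, $\mathbf z(t,\cdot)$ is continuous under uniform convergence of controls.

A *pair of relaxations* of a function $\mathbf y$ consists of a convex function $\boldsymbol\psi^c\le\mathbf y$ and a concave function $\boldsymbol\psi^C\ge\mathbf y$. Let $\dot{\mathbf y}=\mathbf f(t,\mathbf u,\mathbf y)$, $\mathbf y(0)=\mathbf y_0$, be any control system with controls in $\mathcal U$ that satisfies the hypotheses of [1]. That is, $\mathbf f$ is continuous and locally Lipschitz in $\mathbf y$, and the solutions exist on $I$ and obey interval bounds. This system may be (2) or any reformulation of it.

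*Definition 1:* Consider

$$\dot{\mathbf c}=\mathbf f^c(t,\mathbf u,\mathbf c,\mathbf C),\qquad \dot{\mathbf C}=\mathbf f^C(t,\mathbf u,\mathbf c,\mathbf C),\qquad \mathbf c(0)=\mathbf C(0)=\mathbf y_0,\tag{6}$$

written in the form (4) with $\mathbf z=(\mathbf c,-\mathbf C)$. We call (4) a *C-system relaxation* if the following conditions hold.

(a) For a.e. $t$ and every pair of relaxations $\boldsymbol\psi^c,\boldsymbol\psi^C$ of $\mathbf y(t,\cdot)$, the functions $\mathbf f^c(t,\mathbf p,\boldsymbol\psi^c(\mathbf u),\boldsymbol\psi^C(\mathbf u))$ and $\mathbf f^C(t,\mathbf p,\boldsymbol\psi^c(\mathbf u),\boldsymbol\psi^C(\mathbf u))$ of $(\mathbf p,\mathbf u)\in U\times\mathcal U$ form a pair of relaxations of $\mathbf f(t,\mathbf p,\mathbf y(t,\mathbf u))$.

(b) For every pair of relaxations $\boldsymbol\psi^c,\boldsymbol\psi^C$ of $\mathbf y(2,\cdot)$, the function $\Phi(\boldsymbol\psi^c(\cdot),-\boldsymbol\psi^C(\cdot))$ is convex.

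Condition (a) is Definition 3 of [1], in which the relaxations may be chosen independently at each $t$. Condition (b) is satisfied by the composite relaxations of [1, §II-A], and by any coordinate of $\mathbf z$. Theorem 1 of [1] states that, under (a), $\mathbf c(t,\cdot)$ and $\mathbf C(t,\cdot)$ form a pair of relaxations of $\mathbf y(t,\cdot)$ for every $t$.

Only two consequences of Definition 1 will be needed. Let $V_{\mathbf u}(\boldsymbol\zeta)$ be the output obtained by integrating (4) over $[1,2]$ from $\mathbf z(1)=\boldsymbol\zeta$ with the control $\mathbf u$. It is continuous in $\boldsymbol\zeta$.

*Definition 2:* The system (4) is *monotone* if $\mathbf z(1,\cdot)$ is convex on $\mathcal U$ and, for each $\mathbf u\in\mathcal U$, the function $V_{\mathbf u}$ is convex and nondecreasing on $\{\boldsymbol\zeta:\boldsymbol\zeta\le\mathbf z(1,\mathbf u)\}$.

*Lemma 1:* Let $\mathbf q:\mathcal U\to\mathbb R^N$ be convex and continuous under uniform convergence. Let $k:\mathbb R^N\to\mathbb R$ be continuous, and suppose that $k\circ\boldsymbol\psi$ is convex for every convex $\boldsymbol\psi\le\mathbf q$. Then, for every $\mathbf u^*\in\mathcal U$, $k$ is convex and nondecreasing on $\{\boldsymbol\zeta\le\mathbf q(\mathbf u^*)\}$.

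*Proof:* By continuity, we may assume that $\mathbf u^*$ takes values in a compact subset of the interior of $U$. The Hahn–Banach theorem then gives a linear map $\boldsymbol\ell:(L^\infty(I))^3\to\mathbb R^N$ with $\mathbf q(\mathbf u)\ge\mathbf q(\mathbf u^*)+\boldsymbol\ell(\mathbf u-\mathbf u^*)$ on $\mathcal U$. Choose a nonzero $\mathbf w\in\ker\boldsymbol\ell$ with $\mathbf u^*\pm\mathbf w\in\mathcal U$. The affine function $\theta(\mathbf u)=\langle\mathbf w,\mathbf u-\mathbf u^*\rangle/\langle\mathbf w,\mathbf w\rangle$ is bounded on $\mathcal U$.

Let $\boldsymbol\zeta<\mathbf q(\mathbf u^*)$ in every component. For all sufficiently small $\mathbf d\in\mathbb R^N$, the affine map

$$\boldsymbol\psi(\mathbf u)=\boldsymbol\zeta+\boldsymbol\ell(\mathbf u-\mathbf u^*)+\theta(\mathbf u)\mathbf d$$

lies below $\mathbf q$. Restricting $k\circ\boldsymbol\psi$ to the controls $\mathbf u^*+\tau\mathbf w$ shows that $k(\boldsymbol\zeta+\tau\mathbf d)$ is convex in $\tau\in[-1,1]$.

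If $\mathbf d\ge\mathbf 0$, we may replace $\theta$ by $|\theta|$. Then $k(\boldsymbol\zeta+|\tau|\mathbf d)$ is convex and even in $\tau$, so $k(\boldsymbol\zeta)\le k(\boldsymbol\zeta+\mathbf d)$. Thus $k$ is locally convex and locally nondecreasing on the open orthant below $\mathbf q(\mathbf u^*)$. It therefore has both properties on the whole orthant, and by continuity on its closure. ■

*Lemma 2:* Every C-system relaxation is monotone.

*Proof:* By [1, Theorem 1], $\mathbf z(t,\cdot)$ is convex and lies below $(\mathbf y(t,\cdot),-\mathbf y(t,\cdot))$. Hence each convex $\boldsymbol\psi\le\mathbf z(t,\cdot)$ corresponds to a pair of relaxations. By Lemma 1, for a.e. $t$ and all $\mathbf p$ and $\mathbf u$, the map $\mathbf g(t,\mathbf p,\cdot)$ is convex and nondecreasing below $\mathbf z(t,\mathbf u)$. The same holds for $\Phi$ below $\mathbf z(2,\mathbf u)$.

Fix $\mathbf u$. For $\boldsymbol\zeta\le\mathbf z(1,\mathbf u)$ and $t\in[1,2]$, define the Picard iterates

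$$\mathbf z^0(t,\boldsymbol\zeta)=\mathbf z(t,\mathbf u),\qquad \mathbf z^{k+1}(t,\boldsymbol\zeta)=\boldsymbol\zeta+\int_1^t\mathbf g(s,\mathbf u(s),\mathbf z^k(s,\boldsymbol\zeta))\,ds.$$

By induction, $\mathbf z^k(t,\cdot)$ is convex, nondecreasing, and bounded above by $\mathbf z(t,\mathbf u)$. Under Assumption 1 the iterates converge to the solution starting from $\boldsymbol\zeta$, which inherits these three properties. Composing with $\Phi$ gives the result. ■

## III. THE CONVEX ENVELOPE

For $\boldsymbol\lambda\in(L^\infty(I))^3$, let $\mathcal F^*(\boldsymbol\lambda)=\sup_{\mathbf v\in\mathcal U}[\langle\boldsymbol\lambda,\mathbf v\rangle-\mathcal F(\mathbf v)]$.

*Lemma 3:* For every $\mathbf u\in\mathcal U$,

$$\mathcal G(\mathbf u)=\max_{\boldsymbol\lambda}\,[\langle\boldsymbol\lambda,\mathbf u\rangle-\mathcal F^*(\boldsymbol\lambda)],\tag{7}$$

and some maximizer takes values in $[-6,6]^3$.

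*Proof:* Each expression in brackets is an affine minorant of $\mathcal F$, and hence of $\mathcal G$.

Since $|x_1|\le6$ and $|x_2|\le2$, the functional $\mathcal F$ is 6-Lipschitz for the norm $\|\mathbf u\|_1=\sum_j\int_I|u_j|\,dt$. So is $\mathcal G$. To see this, let $\mathbf u=\sum\theta_i\mathbf v_i$ and $\mathbf u'\in\mathcal U$. At each time and in each coordinate, move all the $\mathbf v_i$ a common fraction of the way to the appropriate endpoint of the control interval, so that their mean becomes $\mathbf u'$. The new controls satisfy $\sum\theta_i\|\mathbf v_i'-\mathbf v_i\|_1=\|\mathbf u'-\mathbf u\|_1$.

It follows that $\inf_{\mathbf v\in\mathcal U}[\mathcal G(\mathbf v)+6\|\cdot-\mathbf v\|_1]$ is a convex, 6-Lipschitz extension of $\mathcal G$ to $(L^1(I))^3$. A subgradient of this extension at $\mathbf u$ takes values in $[-6,6]^3$ and gives equality in (7). ■

We next compute $\mathcal G$ on a face of $\mathcal U$. Let $\sigma(t)$ equal $1$ on the first half of each unit interval and $-1$ on the second half. For a step function $\mathbf a:[0,1)\to P$ and a measurable $b:[1,2]\to[-1,1]$, define

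$$\mathbf u_{\mathbf a,b}(t)=\begin{cases}(\mathbf a(t),\sigma(t)),&t<1,\\ (-1,\sigma(t),b(t)),&t\ge1.\end{cases}$$

Label the vertices $(3,-1)$, $(-1,1)$, $(-1,-1)$, $(3,1)$ of $P$ by $0,1,2,3$. The product of the coordinates of vertex $k$ is then $2k-3$. A random vertex is described by the probabilities $w_k$, $k=1,2,3$, that its label is at least $k$. Its mean is

$$\mathbf A(\mathbf w)=(3-4w_1+4w_3,\ -1+2w_1-2w_2+2w_3),$$

and the mean product of its coordinates is $-3+2\sum_kw_k$. For $\mathbf p\in P$, let

$$W(\mathbf p)=\{\mathbf w:\ 1\ge w_1\ge w_2\ge w_3\ge0,\ \mathbf A(\mathbf w)=\mathbf p\}.$$

Any two elements of $W(\mathbf p)$ differ by a multiple of $(1,2,1)$. Finally, define

$$S_b(w)=\int_1^2\min(w,\,1+b(t)-w)\,dt,\qquad \Psi_b(\mathbf p)=3S_b(1)-2\max_{\mathbf w\in W(\mathbf p)}\sum_{k=1}^3S_b(w_k).\tag{8}$$

*Lemma 4:* For all $\mathbf a$ and $b$ as above,

$$\mathcal G(\mathbf u_{\mathbf a,b})=\int_0^1\Psi_b(\mathbf a(t))\,dt.\tag{9}$$

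Moreover, for every nonincreasing $Q:(0,1)\to[-1,1]$ there is a $b$ with $S_b'=Q$ a.e., and then $|\Psi_b|\le3\sup|Q|$.

*Proof:* Let $\mathbf u_{\mathbf a,b}=\sum\theta_i\mathbf v_i$ with $\theta_i>0$. Wherever a coordinate of $\mathbf u_{\mathbf a,b}$ is at one of its bounds, all the $\mathbf v_i$ share that value. Hence

$$\mathcal F(\mathbf v_i)=-y_i\int_0^1v_{i,1}v_{i,2}\,dt,\qquad y_i=\int_1^2v_{i,3}\,dt.$$

Fix $t<1$. Rounding the two coordinates independently represents $(v_{i,1}(t),v_{i,2}(t))$ by a random vertex with the same mean and the same mean product. Let $\mathbf w^i$ describe this vertex, so that $\mathbf w=\sum\theta_i\mathbf w^i\in W(\mathbf a(t))$. Since $|v_{i,3}|\le1$ and $\sum\theta_iv_{i,3}=b$ on $[1,2]$,

$$\sum_i\theta_iw_k^iv_{i,3}(s)\le\min(w_k,\,1+b(s)-w_k),\qquad\text{a.e. }s\in[1,2].$$

Thus $\sum\theta_iw_k^iy_i\le S_b(w_k)$. Also $\sum\theta_iy_i=S_b(1)$. It follows that $-\sum\theta_iy_iv_{i,1}(t)v_{i,2}(t)\ge\Psi_b(\mathbf a(t))$, which proves "$\ge$" in (9).

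For the converse we use thresholds, as in the Lovász extension [14]. Choose a step function $\mathbf w(t)$ that attains the maximum in (8) at $\mathbf p=\mathbf a(t)$. For $\omega\in(0,1)$, form a control $\mathbf v_\omega$ from $\mathbf u_{\mathbf a,b}$ by replacing $\mathbf a(t)$ with the vertex labeled $\#\{k:\omega<w_k(t)\}$, and $b(t)$ with $\operatorname{sgn}(1+b(t)-2\omega)$. Then $\int_0^1\mathbf v_\omega\,d\omega=\mathbf u_{\mathbf a,b}$, and $x_2(2,\mathbf v_\omega)=S_b'(\omega)$ for a.e. $\omega$. By (7),

$$\mathcal G(\mathbf u_{\mathbf a,b})\le\int_0^1\mathcal F(\mathbf v_\omega)\,d\omega=\int_0^1\!\!\int_0^1S_b'(\omega)\Big(3-2\sum_k\mathbf 1_{\omega<w_k(t)}\Big)d\omega\,dt.$$

The inner integral equals $\Psi_b(\mathbf a(t))$. This proves (9) and the bound on $|\Psi_b|$.

Given $Q$, set $b(1+t)=2\operatorname{meas}\{\omega:Q(\omega)>2t-1\}-1$. For a.e. $(t,\omega)$, the inequality $1+b(1+t)>2\omega$ is equivalent to $t<(1+Q(\omega))/2$. Hence $S_b'=Q$ a.e. ■

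### A. A family of test configurations

Fix an integer $n\ge1$, let $h=1/(2000n)$, and put

$$\mathbf p(r,\xi)=(1,0)+\xi\,(-4,3)+12rh\,(4,3).$$

A *site* is a pair $(r,i)$ with $1\le r\le n$ and $1\le i\le2n$, and $r$ is its *row*. Each site holds two particles. If the site is *unsplit*, both are at $\mathbf p(r,ih)$. If it is *split*, they are at $\mathbf p(r,ih\pm h/2)$.

The mean $\mathbf m$ of these $4n^2$ particles does not depend on which sites are split. The particles form a set of diameter at most $70nh<1/20$, so each is within $1/20$ of $\mathbf m$. Also $|\mathbf m-(1,0)|<1/20$.

Let $\mathbf e_1,\mathbf e_2,\mathbf e_3\in\mathbb R^2$ be unit vectors with sum zero. We add $n^2$ *anchor* particles at each of the points $\mathbf m+\mathbf e_k/5$. Let $T$ be the triangle with vertices $\mathbf m+4\mathbf e_k/5$. It lies in $P$ and contains the closed disc of radius $2/5$ about $\mathbf m$.

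There are now $J=7n^2$ particles. A list of their positions is identified with a step function on $[0,1)$ having $J$ equal steps. For $s\in\{0,1\}^n$, let $\boldsymbol\alpha^s$ be the configuration in which $(r,i)$ is split exactly when $i+s_r$ is even. The complement of $s$ is denoted by $\bar s$.

*Lemma 5:* For each $s\in\{0,1\}^n$ there is a $b$ such that $|\Psi_b|\le3/2$ and

$$\int_0^1\Psi_b(\boldsymbol\alpha^s(t))\,dt-\int_0^1\Psi_b(\boldsymbol\alpha^{\bar s}(t))\,dt=\tfrac27h^2.\tag{10}$$

*Proof:* Start with $Q_0(\omega)=\frac12-\omega$. To *collapse* an interval $[\omega^-,\omega^+)$ at an interior point $\omega^*$ means to replace $Q_0$ by $Q_0(\omega^-)$ on $[\omega^-,\omega^*)$ and by $Q_0(\omega^+)$ on $[\omega^*,\omega^+)$. Obtain $Q$ by collapsing the following disjoint intervals:

- $[\frac34+(2k-1)h,\ \frac34+(2k+1)h)$ at its midpoint, for $0\le k\le n+1$;
- $[\frac14+12rh-6h,\ \frac14+12rh+6h)$ at $\frac14+12rh+s_rh$, for $1\le r\le n$.

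Then $Q$ is nonincreasing and $|Q|\le1/2$. Take the corresponding $b$ from Lemma 4. The function $S_b$ is concave.

Fix a row $r$ and $\xi\in[h/2,\,2nh+h/2]$. Direct substitution shows that

$$\mathbf w=\Big(\tfrac34+\xi+s_rh,\ \ \tfrac12-\tfrac\xi2-6rh+2s_rh,\ \ \tfrac14+12rh+s_rh\Big)\tag{11}$$

belongs to $W(\mathbf p(r,\xi))$. We claim that it attains the maximum in (8).

A supergradient of $S_b$ at $w_1$ has the form $\theta_1=Q_0(w_1)+\eta$ with $|\eta|\le h$. The point $w_2$ is within $0.01$ of $1/2$, where $Q=Q_0$, so $\theta_2=Q_0(w_2)$ is the derivative there. Put

$$\theta_3=-\theta_1-2\theta_2=\tfrac14-12rh+5s_rh-\eta.$$

The superdifferential at $w_3$ is the interval with center $\frac14-12rh$ and radius $6h$, and it contains $\theta_3$. Since $\theta_1+2\theta_2+\theta_3=0$, no move in the direction $\pm(1,2,1)$ increases $\sum_kS_b(w_k)$. This proves the claim.

Now use (11) to evaluate

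$$D(r,i)=\tfrac12\Psi_b(\mathbf p(r,ih+\tfrac h2))+\tfrac12\Psi_b(\mathbf p(r,ih-\tfrac h2))-\Psi_b(\mathbf p(r,ih)).$$

The term in $w_3$ contributes nothing. The term in $w_2$ contributes $h^2/16$, because $S_b''=-1$ there. In the range of $w_1$, the function $S_b$ is piecewise affine, and its slope drops by $2h$ at each point of $\frac34+2h\mathbb Z$. This term therefore contributes $h^2$ if $i+s_r$ is even, and zero otherwise.

Splitting the site $(r,i)$ raises the integral of $\Psi_b$ by $2D(r,i)/J$. The configuration $\boldsymbol\alpha^s$ splits the $n^2$ sites with $i+s_r$ even, and $\boldsymbol\alpha^{\bar s}$ splits the other $n^2$. The difference is $2n^2h^2/J$, which is (10). ■

## IV. LOWER BOUNDS FOR MONOTONE SYSTEMS

In this section (4) is a monotone system. We drive it with rapid periodic repetitions of the test configurations, so that only their distributions matter. For a step function $\boldsymbol\alpha:[0,1)\to P$, let $\mathbf Z(\boldsymbol\alpha)$ be the value at $t=1$ of the solution of

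$$\dot{\bar{\mathbf z}}(t)=\int_0^1\mathbf g\big(t,(\boldsymbol\alpha(\tau),\sigma(t)),\bar{\mathbf z}(t)\big)\,d\tau,\qquad\bar{\mathbf z}(0)=\mathbf z_0.$$

The vector $\mathbf Z(\boldsymbol\alpha)$ depends only on the distribution of $\boldsymbol\alpha$, and it is continuous under uniform convergence.

Let $\mathbf Z^-$ be its value at the constant function $\mathbf m$. Let $\mathbf Z^+$ be its value for the uniform distribution on the vertices of $T$, and put $\boldsymbol\Omega=\mathbf Z^+-\mathbf Z^-$. Since $V_{\mathbf u_{\mathbf a,b}}$ does not depend on $\mathbf a$, we denote it by $V_b$.

*Lemma 6:* The following statements hold.

(a) $\mathbf Z$ is convex.

(b) For all $\boldsymbol\alpha$ and $b$, the function $V_b$ is convex and nondecreasing below $\mathbf Z(\boldsymbol\alpha)$, and $|V_b(\mathbf Z(\boldsymbol\alpha))-\int_0^1\Psi_b(\boldsymbol\alpha)\,dt|\le E$.

(c) If $\boldsymbol\alpha$ takes values in $T$ and has mean $\mathbf m$, then $\mathbf Z^-\le\mathbf Z(\boldsymbol\alpha)\le\mathbf Z^+$.

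*Proof:* Let $\mathbf a_k(t)=\boldsymbol\alpha(kt\bmod1)$ and $\mathbf u_k=\mathbf u_{\mathbf a_k,b}$. The indicator of each of the finitely many level sets of $\mathbf a_k$ converges weak-\* to the measure of that set. Hence

$$\int_0^t\big[\mathbf g(s,\mathbf u_k(s),\bar{\mathbf z}(s))-\dot{\bar{\mathbf z}}(s)\big]\,ds\to\mathbf 0$$

uniformly on $[0,1]$, and Gronwall's inequality gives $\mathbf z(1,\mathbf u_k)\to\mathbf Z(\boldsymbol\alpha)$. By (9), $\mathcal G(\mathbf u_k)=\int_0^1\Psi_b(\boldsymbol\alpha)\,dt$ for every $k$. Statements (a) and (b) now follow from Definition 2 and the continuity of $V_b$.

The average of $k$ equally spaced cyclic shifts of $\boldsymbol\alpha$ converges uniformly to $\mathbf m$ as $k\to\infty$. Each shift has the same distribution as $\boldsymbol\alpha$, so (a) gives the first inequality in (c).

For the second, choose a step function $\boldsymbol\beta$ whose values are vertices of $T$ and whose mean on each step of $\boldsymbol\alpha$ is the value of $\boldsymbol\alpha$ there. Its overall mean is the centroid $\mathbf m$, so $\mathbf Z(\boldsymbol\beta)=\mathbf Z^+$. Averages of cyclic shifts of $\boldsymbol\beta$ within the steps of $\boldsymbol\alpha$ converge uniformly to $\boldsymbol\alpha$, and (a) applies again. ■

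The next lemma is the key estimate. It says that a convex state cannot concentrate its sensitivity on one row.

*Lemma 7:* If $s$ and $s'$ differ in one bit, then for each $j$,

$$|Z_j(\boldsymbol\alpha^s)-Z_j(\boldsymbol\alpha^{s'})|\le125\,h\,n^{-2}\,\Omega_j.$$

*Proof:* Regard $Z_j$ as a convex, permutation-invariant function on $T^J$, and write $\boldsymbol\alpha=\boldsymbol\alpha^s$. This is an interior point, so there are $\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_J\in\mathbb R^2$ with

$$Z_j(\boldsymbol\beta)\ge Z_j(\boldsymbol\alpha)+\frac1J\sum_l\boldsymbol\lambda_l\cdot(\boldsymbol\beta_l-\boldsymbol\alpha_l),\qquad\forall\boldsymbol\beta\in T^J.\tag{12}$$

Interchanging two particles gives

$$(\boldsymbol\lambda_l-\boldsymbol\lambda_{l'})\cdot(\boldsymbol\alpha_l-\boldsymbol\alpha_{l'})\ge0.\tag{13}$$

Let $\bar{\boldsymbol\lambda}_k$ be the mean of $\boldsymbol\lambda_l$ over the $k$th group of anchors. For $k\ne1$, move group $k$ by $\mathbf d$ and group 1 by $-\mathbf d$, where $|\mathbf d|=1/5$. The new configuration lies in $T$ and has mean $\mathbf m$. By (12) and Lemma 6(c), $\frac17(\bar{\boldsymbol\lambda}_k-\bar{\boldsymbol\lambda}_1)\cdot\mathbf d\le\Omega_j$. Therefore $|\bar{\boldsymbol\lambda}_k-\bar{\boldsymbol\lambda}_1|\le35\Omega_j$.

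Let $l$ be a particle that is not an anchor, and put $\mathbf d_k=\mathbf m+\mathbf e_k/5-\boldsymbol\alpha_l$. Then $|\mathbf d_k|\le1/4$, and $\max_k\mathbf v\cdot\mathbf d_k\ge|\mathbf v|/20$ for every $\mathbf v\in\mathbb R^2$. Averaging (13) over group $k$ gives

$$(\boldsymbol\lambda_l-\bar{\boldsymbol\lambda}_1)\cdot\mathbf d_k\le(\bar{\boldsymbol\lambda}_k-\bar{\boldsymbol\lambda}_1)\cdot\mathbf d_k\le35\Omega_j/4.$$

Consequently,

$$|\boldsymbol\lambda_l-\bar{\boldsymbol\lambda}_1|\le175\,\Omega_j.\tag{14}$$

Suppose that $s$ and $s'$ differ in bit $r$. Let $\hat{\boldsymbol\alpha}$ be obtained from $\boldsymbol\alpha$ by making every site of row $r$ unsplit. List the particles of the split sites of this row as $l_1,\dots,l_{2n}$, in increasing order along $\mathbf e=(-4,3)$. Their positions are distinct and collinear, so (13) shows that $\mathbf e\cdot\boldsymbol\lambda_{l_i}$ is nondecreasing in $i$. By (12) and (14),

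$$\begin{aligned}Z_j(\boldsymbol\alpha)-Z_j(\hat{\boldsymbol\alpha})&\le\frac h{2J}\sum_{i=1}^n\mathbf e\cdot(\boldsymbol\lambda_{l_{2i}}-\boldsymbol\lambda_{l_{2i-1}})\\&\le\frac h{2J}\,\mathbf e\cdot(\boldsymbol\lambda_{l_{2n}}-\boldsymbol\lambda_{l_1})\le\frac{h\cdot5\cdot350\,\Omega_j}{14n^2}=125\,h\,n^{-2}\,\Omega_j.\end{aligned}$$

The left-hand side is nonnegative, because $\hat{\boldsymbol\alpha}$ is the midpoint of $\boldsymbol\alpha$ and a permutation of $\boldsymbol\alpha$. The same two bounds hold for $\boldsymbol\alpha^{s'}$, with the same $\hat{\boldsymbol\alpha}$. The result follows. ■

We use McDiarmid's inequality [15] in the following form. If $Y:\{0,1\}^n\to\mathbb R$ changes by at most $d>0$ when one bit is changed, then $\Pr(Y-\mathbb EY>\tau)\le\exp(-2\tau^2/(nd^2))$ for $\tau>0$ under the uniform distribution.

*Theorem 1:* There is an absolute constant $c_0>0$ such that every monotone system (4) with $N$ states satisfies

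$$E\ge\frac{c_0}{\ln^2(2N)}.$$

In particular, this holds for every C-system relaxation of (1).

*Proof:* We may assume that $E\le1/2$. Take $n=\lceil4\cdot10^{14}\ln(2N)\rceil$ in §III-A.

The function $Y_j(s)=Z_j(\boldsymbol\alpha^s)-Z_j(\boldsymbol\alpha^{\bar s})$ has mean zero. By Lemma 7, one bit changes it by at most $250hn^{-2}\Omega_j$. Put

$$\kappa=250\,h\,n^{-2}\sqrt{\tfrac n2\ln(2N)}=5\cdot10^5\,h^2\sqrt{\frac{\ln(2N)}{2n}}\le\frac{h^2}{56}.$$

McDiarmid's inequality gives $\Pr(Y_j>\kappa\Omega_j)\le1/(2N)$ when $\Omega_j>0$. When $\Omega_j=0$, $Y_j$ vanishes. By a union bound, there is an $s$ such that

$$\mathbf Z(\boldsymbol\alpha^s)\le\boldsymbol\zeta+\kappa\boldsymbol\Omega,\qquad\boldsymbol\zeta\equiv\mathbf Z(\boldsymbol\alpha^{\bar s}).\tag{15}$$

The configuration $2\boldsymbol\alpha^{\bar s}-\mathbf m$ lies in $T$ and has mean $\mathbf m$. Lemma 6(a) and (c) therefore give $\boldsymbol\zeta\le(\mathbf Z^-+\mathbf Z^+)/2$, that is, $\boldsymbol\zeta+\boldsymbol\Omega/2\le\mathbf Z^+$.

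Choose $b$ for this $s$ by Lemma 5. The function $V_b$ is convex and nondecreasing below $\mathbf Z^+$, and $2\kappa\le1$. Hence (15) implies

$$\begin{aligned}V_b(\mathbf Z(\boldsymbol\alpha^s))-V_b(\boldsymbol\zeta)&\le2\kappa\,[V_b(\boldsymbol\zeta+\boldsymbol\Omega/2)-V_b(\boldsymbol\zeta)]\\&\le2\kappa\,[V_b(\mathbf Z^+)-V_b(\mathbf Z^-)]\\&\le2\kappa(3+2E)\le h^2/7.\end{aligned}$$

The third inequality uses Lemma 6(b) and $|\Psi_b|\le3/2$. By Lemma 6(b) and (10), the left-hand side is at least $2h^2/7-2E$. Thus $E\ge h^2/14$, and the theorem follows from the choices of $h$ and $n$. ■

*Remark 1:* The error is visible in lower bounds on optimal values. Suppose that $\mathcal G(\mathbf u)-\mathcal R(\mathbf u)\ge\varepsilon$, and let $\boldsymbol\lambda$ attain the maximum in (7). Then

$$\inf_{\mathcal U}[\mathcal F-\langle\boldsymbol\lambda,\cdot\rangle]=\mathcal G(\mathbf u)-\langle\boldsymbol\lambda,\mathbf u\rangle\ge\inf_{\mathcal U}[\mathcal R-\langle\boldsymbol\lambda,\cdot\rangle]+\varepsilon.$$

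So, when a suitable linear running cost is added to (1), the bound obtained from $\mathcal R$ is off by at least $\varepsilon$, while the bound obtained from $\mathcal G$ is exact.

*Remark 2:* The proof gives a very small $c_0$, so Theorem 1 is an asymptotic statement. For moderate $N$, Theorem 3(a) below gives the better bound.

## V. ATTAINABLE RATES

Both constructions in this section start from one approximation of $\mathcal F$. Let $1/\delta$ be a positive integer, and let $\Gamma=\delta\mathbb Z\cap[-4,4]$, a set of $K=8/\delta+1$ points. With $x_j=x_j(2,\mathbf u)$, define

$$\mathcal F_\gamma(\mathbf u)=\tfrac14(x_1-x_2)^2-\gamma(x_1+x_2)+\gamma^2=\mathcal F(\mathbf u)+\Big(\gamma-\frac{x_1+x_2}2\Big)^2.$$

Since $|x_1+x_2|\le8$,

$$\mathcal F\le\min_{\gamma\in\Gamma}\mathcal F_\gamma\le\mathcal F+\delta^2/4.\tag{16}$$

We also use Lyapunov's convexity theorem in Aumann's form [16]. It states that the integral of a bounded, measurable, compact-valued map from $I$ to $\mathbb R^d$ is compact and convex, and is unchanged when the values are replaced by their convex hulls.

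### A. C-systems

The following result shows that the exponent in Theorem 1 cannot be improved. Together, the two theorems give (5).

*Theorem 2:* There is a constant $C$ such that, for every $\varepsilon\in(0,1/2]$, system (2) can be extended by additional states so as to have a C-system relaxation with

$$\mathcal G-\varepsilon\le\mathcal R\le\mathcal G\qquad\text{and}\qquad\ln(2N)\le C\varepsilon^{-1/2}\ln(1/\varepsilon).$$

*Proof:* We have $-\frac14(x_1-x_2)^2=\min_{|\beta|\le4}[\beta^2-\beta(x_1-x_2)]$. For fixed $\boldsymbol\lambda$, the set of triples $(\langle\boldsymbol\lambda,\mathbf v\rangle,x_1,x_2)$ attained by $\mathbf v\in\mathcal U$ is compact and convex. The minimax theorem therefore gives

$$\mathcal F_\gamma^*(\boldsymbol\lambda)=\min_{|\beta|\le4}\int_I\rho(\gamma,\beta,\boldsymbol\lambda(t))\,dt,$$

where

$$\rho(\gamma,\beta,\boldsymbol\ell)=\max_{\mathbf p\in U}\big[\boldsymbol\ell\cdot\mathbf p+(\gamma-\beta)p_1p_2+(\gamma+\beta)p_3\big]+\tfrac12(\beta^2-\gamma^2).$$

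On $[-4,4]^2\times[-6,6]^3$, the function $\rho$ is bounded and Lipschitz, with absolute constants. By (16), $|\mathcal F^*-\max_\gamma\mathcal F_\gamma^*|\le\delta^2/4$.

Let $\Lambda=\delta^2\mathbb Z^3\cap[-6,6]^3$. For each vector $\boldsymbol\beta=(\beta_\gamma)_{\gamma\in\Gamma}$ with entries in $\delta^2\mathbb Z\cap[-4,4]$, put

$$\mathcal H_{\boldsymbol\beta}(\mathbf u)=\sup_{\boldsymbol\lambda:I\to\Lambda}\Big[\langle\boldsymbol\lambda,\mathbf u\rangle-\max_{\gamma\in\Gamma}\int_I\rho(\gamma,\beta_\gamma,\boldsymbol\lambda(t))\,dt\Big].$$

Substitute the formula for $\mathcal F_\gamma^*$ into (7), choose one $\beta$ for each $\gamma$, and round $\boldsymbol\beta$ and $\boldsymbol\lambda$ to their grids. This gives $\mathcal G=\max_{\boldsymbol\beta}\mathcal H_{\boldsymbol\beta}+O(\delta^2)$, uniformly on $\mathcal U$.

After adding a constant to $\rho$, apply Lemma 8 of the Appendix to each $\mathcal H_{\boldsymbol\beta}$ with $M=K\delta^{-4}$. Together, the resulting systems form one system $\dot{\mathbf X}=\mathbf k(t,\mathbf u,\mathbf X)$ with $(8\delta^{-2}+1)^K(M+1)^K$ states. Its right-hand side is convex in $(\mathbf u,\mathbf X)$ and nondecreasing in $\mathbf X$. Take the maximum of the outputs supplied by Lemma 8 and add a suitable constant. This defines a convex, nondecreasing $\Phi$ with

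$$\mathcal G-O(\delta^2)\le\Phi(\mathbf X(2,\cdot))\le\mathcal G.$$

Now let $\mathbf y=(x_1,x_2,\mathbf X)$. In (6), take $\mathbf k(t,\mathbf p,\mathbf c_{\mathbf X})$ for the components of $\mathbf f^c$ that correspond to $\mathbf X$. For the two remaining components of $\mathbf f^c$, take constant lower bounds on $\mathbf f(t,\mathbf p,\mathbf y(t,\mathbf u))$. For $\mathbf f^C$, take constant upper bounds. Use the output $\Phi(\mathbf c_{\mathbf X})$.

Convexity and monotonicity of $\mathbf k$ and $\Phi$ give both conditions of Definition 1, and $\mathbf c_{\mathbf X}=\mathbf X$. The output is a composite relaxation of $\max(-x_1x_2,\Phi(\mathbf X))$, which equals the objective of (1) on every trajectory. Choosing $\delta$ to be a sufficiently small multiple of $\sqrt\varepsilon$ completes the proof. ■

### B. Relaxations with auxiliary variables

*Definition 3:* A *lifted relaxation* with $N$ states is a functional

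$$\mathcal R(\mathbf u)=\inf\{\Phi(\mathbf z(2)):\ \mathbf z(0)\in\mathcal K_0,\ (\mathbf u(t),\mathbf z(t),\dot{\mathbf z}(t))\in\mathcal K(t)\text{ a.e.}\}.$$

Here $\mathbf z:I\to\mathbb R^N$ is absolutely continuous, the sets $\mathcal K_0$ and $\mathcal K(t)$ are convex, and $\Phi:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ is convex.

Such a functional is convex. Auxiliary controls are allowed, since they can be projected out in the definition of $\mathcal K(t)$. Part (a) below uses the Borsuk–Ulam argument for nonlinear widths [17]. Part (b) uses the convex hull formulation of a disjunction [18], [19].

*Theorem 3:* The following statements hold for problem (1).

(a) Every lifted relaxation with $N\ge1$ states has $E\ge1/(8N^2)$. So does every system (4) that satisfies Assumption 1, whether or not it is monotone.

(b) For every integer $k\ge1$, there is a lifted relaxation with $24k+3$ states such that $\mathcal G-1/(4k^2)\le\mathcal R\le\mathcal G$.

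*Proof:* For $a\in[-1,1]$, the set $W((-1,-a))$ consists of the single point $(1,(1+a)/2,0)$. Hence (8) gives

$$\Psi_b((-1,-a))=\int_1^2|a-b(t)|\,dt-1.$$

Let $M=2N$, and divide each of $[0,1]$ and $[1,2]$ into $M$ equal parts. For $\boldsymbol\xi,\boldsymbol\xi'\in[-1,1]^M$, let $a=-1+(2i-1+\xi_i)/M$ and $b=-1+(2i-1+\xi_i')/M$ on the respective $i$th parts. Denote the resulting control by $[\boldsymbol\xi,\boldsymbol\xi']$. By (9),

$$\mathcal G[\boldsymbol\xi,\boldsymbol\xi']=M^{-3}\sum_i|\xi_i-\xi_i'|+\text{an affine function of }(\boldsymbol\xi,\boldsymbol\xi').\tag{17}$$

Consider the $(N+1)$-dimensional space of vectors $(q(1),\dots,q(M))$, where $q$ is a polynomial of degree at most $N$. Every nonzero vector in it has at least $N$ nonzero entries. Divide each unit vector by the $N$th largest absolute value of its entries, and clip the entries to $[-1,1]$. This defines an odd, continuous map from the $N$-sphere into $\{\boldsymbol\xi\in[-1,1]^M:\sum|\xi_i|\ge N\}$. By the Borsuk–Ulam theorem, every continuous map $[-1,1]^M\to\mathbb R^N$ takes equal values at some pair $\pm\boldsymbol\xi$ in this set.

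For a system (4), let $\mathbf z_{\boldsymbol\xi}$ be the trajectory under $[\boldsymbol\xi,\boldsymbol\xi]$. For a lifted relaxation, fix $E'>E$. At each vertex $\boldsymbol\xi$ of the cube, choose a feasible trajectory for $[\boldsymbol\xi,\boldsymbol\xi]$ with cost at most $\mathcal G[\boldsymbol\xi,\boldsymbol\xi]+E'$, and define $\mathbf z_{\boldsymbol\xi}$ elsewhere by multi-affine interpolation. Since $\mathcal G[\boldsymbol\xi,\boldsymbol\xi]$ is affine in $\boldsymbol\xi$, feasibility and the cost bound are preserved.

In either case there is a $\boldsymbol\xi$ with $\sum|\xi_i|\ge N$ and $\mathbf z_{\boldsymbol\xi}(1)=\mathbf z_{-\boldsymbol\xi}(1)$. Exchanging the two trajectories at $t=1$ gives, for any $E'>E$,

$$\mathcal R[\boldsymbol\xi,-\boldsymbol\xi]+\mathcal R[-\boldsymbol\xi,\boldsymbol\xi]\le\mathcal G[\boldsymbol\xi,\boldsymbol\xi]+\mathcal G[-\boldsymbol\xi,-\boldsymbol\xi]+2E'.$$

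By (17), $4N/M^3\le2E+2E'$. Letting $E'\downarrow E$ proves (a).

For (b), let $\delta=1/k$. For each $\gamma\in\Gamma$, introduce a constant state $\nu_\gamma\ge0$, with $\sum\nu_\gamma=1$, and a state $\mathbf X_\gamma\in\mathbb R^2$ with $\mathbf X_\gamma(0)=\mathbf 0$. This makes $3K=24k+3$ states. Introduce controls $w_{\gamma\mathbf v}\ge0$, indexed by the vertices $\mathbf v$ of $U$, and impose

$$\sum_{\mathbf v}w_{\gamma\mathbf v}=\nu_\gamma,\qquad\sum_{\gamma,\mathbf v}w_{\gamma\mathbf v}\mathbf v=\mathbf u,\qquad\dot{\mathbf X}_\gamma=\sum_{\mathbf v}w_{\gamma\mathbf v}(v_1v_2,\,v_3).$$

Take the convex cost

$$\Phi=\sum_\gamma\Big[\frac{(X_{\gamma,1}-X_{\gamma,2})^2}{4\nu_\gamma}-\gamma(X_{\gamma,1}+X_{\gamma,2})+\gamma^2\nu_\gamma\Big]-\frac{\delta^2}4,$$

where each quotient is understood as a closed perspective function.

Given $\mathbf u$, put all the weight on a $\gamma$ that minimizes $\mathcal F_\gamma(\mathbf u)$, and round the coordinates of $\mathbf u(t)$ independently to obtain $w_{\gamma\mathbf v}(t)$. By (16), $\mathcal R\le\mathcal F$. Since $\mathcal R$ is convex, $\mathcal R\le\mathcal G$.

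Conversely, fix a feasible point and any $\boldsymbol\lambda$. If $\nu_\gamma=0$, then $\mathbf X_\gamma=\mathbf 0$. If $\nu_\gamma>0$, Lyapunov's theorem gives a control $\mathbf u_\gamma\in\mathcal U$ with

$$\nu_\gamma\mathbf x(2,\mathbf u_\gamma)=\mathbf X_\gamma(2),\qquad\nu_\gamma\langle\boldsymbol\lambda,\mathbf u_\gamma\rangle=\Big\langle\boldsymbol\lambda,\sum_{\mathbf v}w_{\gamma\mathbf v}\mathbf v\Big\rangle.$$

Therefore

$$\Phi+\delta^2/4=\sum\nu_\gamma\mathcal F_\gamma(\mathbf u_\gamma)\ge\sum\nu_\gamma\mathcal F(\mathbf u_\gamma)\ge\langle\boldsymbol\lambda,\mathbf u\rangle-\mathcal F^*(\boldsymbol\lambda).$$

By (7), $\mathcal R\ge\mathcal G-\delta^2/4$. ■

## VI. CONCLUSIONS AND FUTURE WORK

### A. Conclusions

The cost of tightening the relaxations of [1] has been determined for problem (1), up to a logarithmic factor in the exponent. C-systems can approximate its convex envelope uniformly, but error $\varepsilon$ requires a number of states exponential in $\varepsilon^{-1/2}$. No reformulation or sharper rule avoids this while keeping the composition property. A convex formulation with auxiliary variables attains the same error with $\Theta(\varepsilon^{-1/2})$ states, and this order is optimal for such formulations.

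These results concern a single relaxation that is valid on all of $\mathcal U$. They do not bound the size of a branch-and-bound tree.

### B. Future work

It remains open whether the factor $\ln(1/\varepsilon)$ in (5) can be removed. We also do not know whether a system (4) that has a convex output but is not monotone can attain a polynomial rate. Finally, the proof of Theorem 1 uses the product $u_1u_2$, and it does not address control-affine systems with box constraints.

## APPENDIX

The following lemma is an instance of the Markov chain approximation method [20].

*Lemma 8:* Let $\Lambda\subset\mathbb R^3$ be finite, let $B>0$ and $\rho_1,\dots,\rho_K:\Lambda\to[0,B]$, and define

$$\mathcal H(\mathbf u)=\sup_{\boldsymbol\lambda:I\to\Lambda}\Big[\langle\boldsymbol\lambda,\mathbf u\rangle-\max_j\int_I\rho_j(\boldsymbol\lambda(t))\,dt\Big].$$

For every integer $M\ge1$ there is a system $\dot{\mathbf X}=\mathbf k(t,\mathbf u,\mathbf X)$ with $(M+1)^K$ states and the following properties:

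1) $\mathbf k$ satisfies Assumption 1, is convex in $(\mathbf u,\mathbf X)$, and is nondecreasing in $\mathbf X$.
2) A fixed positive multiple of one component of $\mathbf X(2,\mathbf u)$ differs from $\mathcal H(\mathbf u)$ by at most $2B\sqrt{K/M}$, for every $\mathbf u\in\mathcal U$.

*Proof:* Let $\eta=2B/M$, and let $\mathbf 1_j$ be the $j$th unit vector of $\mathbb R^K$. For $\mathbf i\in\{0,\dots,M\}^K$, consider

$$\dot z_{\mathbf i}=\max_{\boldsymbol\ell\in\Lambda}\Big[\boldsymbol\ell\cdot\mathbf u(t)+\sum_{j:\,i_j<M}\frac{\rho_j(\boldsymbol\ell)}\eta\,(z_{\mathbf i+\mathbf 1_j}-z_{\mathbf i})\Big],\qquad z_{\mathbf i}(0)=-\eta\max_ji_j.\tag{18}$$

Put $\mathbf X=e^{KBt/\eta}\mathbf z$. Each component of $\dot{\mathbf X}$ is then a maximum of finitely many linear functions of $(\mathbf u,\mathbf X)$, all with nonnegative coefficients on $\mathbf X$. This proves 1).

After reversing time, (18) is the Bellman equation of a controlled Markov chain on $\{0,\dots,M\}^K$. To describe the chain, let $\mathcal N_j$ be counting processes that start at zero and have intensities $\rho_j(\boldsymbol\lambda(t))/\eta$. Its state is $i_j(t)=\min(\mathcal N_j(t),M)$. Dynkin's formula, applied to $z_{\mathbf i}(2-t)$, gives

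$$z_{\mathbf 0}(2)=\max\ \mathbb E\Big[\int_I\boldsymbol\lambda(t)\cdot\mathbf u(2-t)\,dt-\eta\max_ji_j(2)\Big].\tag{19}$$

The maximum is over Markov policies, and it is attained by a maximizing selection in (18).

For any policy, let $q_j=\int_I\rho_j(\boldsymbol\lambda(t))\,dt$, so that $0\le q_j\le2B=\eta M$. The variance formula for a compensated counting process gives

$$\mathbb E\,(\eta\mathcal N_j(2)-q_j)^2=\eta\,\mathbb Eq_j\le2B\eta.$$

Truncating $\mathcal N_j$ at $M$ does not increase this error, because $q_j\le\eta M$. Hence

$$\mathbb E\max_j|\eta\,i_j(2)-q_j|\le\sqrt{2BK\eta}=2B\sqrt{K/M}.$$

Replacing $\eta\max_ji_j(2)$ by $\max_jq_j$ in (19) therefore changes the value by at most this amount.

After the replacement, every realization of the payoff is at most $\mathcal H(\mathbf u(2-\cdot))$, which equals $\mathcal H(\mathbf u)$. Deterministic open-loop policies come arbitrarily close to this value. This proves 2), since $z_{\mathbf 0}(2)=e^{-2KB/\eta}X_{\mathbf 0}(2)$. ■
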